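# Weak Comparators as *Thinned* Oracles: The Exact Error Exponent of Selection from a Fixed Table of Independent Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

How close can a weak comparator come to oracle best-of-$k$ when the number of votes per pair is fixed? Sunkaraneni et al. bound the selection error of their critic–comparator committee by $k^2e^{-\beta m-2r\sigma^2}$, which grows with the number $k$ of proposals. We determine how far any rule using the same data can improve this bound. We assume that all calls are independent and that a vote prefers a sound candidate to an unsound one with probability at least $1/2+\sigma$. Preferences on other pairs are arbitrary.

Fix $\sigma$ and the number $r$ of votes per pair, and put $\rho=(1-4\sigma^2)^{r/2}$. With $s$ sound candidates, the minimax error is $\rho^{s+o(s)}$ as $s\to\infty$, uniformly over all $k>s$. One rule, which uses exhaustive search, attains this without knowing $s$ or $\sigma$. If proposals are independently sound with a fixed probability $q$, the optimal error is $(1-q(1-\rho))^{k+o(k)}$. This is the exponent of an oracle that sees each proposal with probability $1-\rho$. For pools that may contain just one sound candidate, and odd $r$, we determine the minimax error up to a universal constant. There a polynomial-time rule replaces the factor $k^2$ by a constant.

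## 1 Introduction

Inference-time boosting draws many proposals from a weak model and uses weak judges to choose among them. In the framework of Sunkaraneni, Beneventano, Neumarker, Poggio and Galanti [1], each reasoning step draws $k$ proposals and filters them with $m$ critic calls each. The protocol then records $r$ comparator votes on every surviving pair and advances with the Copeland winner. For critic edge $\beta$ and comparator edge $\sigma$, their Theorem 2 gives

$$\varepsilon_{\rm loc}\le \underbrace{\varepsilon_{\rm prop}(k)}_{\text{oracle miss}}+\underbrace{k^2(1-\beta)^m e^{-2r\sigma^2}}_{\text{selection error}}. \tag{1}$$

The two terms pull in opposite directions. A wider pool is more likely to contain a sound action, but it also contains more rivals. To use (1), the judging effort per candidate or per pair must grow with $k$.

We ask whether this conflict belongs to the vote table or to the rule that reads it. The selector ablations in [1, Table 1] pose the empirical version of the question, by comparing tournament rules on one cached pool. We optimize over all rules.

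The conflict belongs to the rule. For the best rule, the error exponent depends on the number of sound candidates and not on the number of unsound ones. The difficulty is that the comparator is reliable only across an unknown cut. Sound candidates may defeat one another, an unsound candidate may defeat nearly the whole pool, and no ranking need exist.

**Running example.** Suppose the comparator is right on 80% of sound–unsound pairs, each pair gets one vote, and there is no critic. Let each proposal be sound with probability $0.05$. The oracle fails with probability $0.95^k$. Copeland can fail with probability tending to one. The best rule, reading the same table, has worst-case failure probability $0.99^{k+o(k)}$.

**Contributions.** All results assume independent calls (Assumption 1). In (i)–(iii), $\sigma$ and $r$ are fixed and $\rho=(1-4\sigma^2)^{r/2}$.

(i) **The exact exponent.** A parameter-free rule, based on exhaustive search, fails with probability at most $\rho^se^{O(s^{2/3})}$ on every pool with $s$ sound candidates. For every $k>s$, every rule has worst-case failure probability at least $\rho^se^{-O(\sqrt{s\log s})}$.

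(ii) **An exchange rate with the oracle.** Under independent proposals, the comparator has the error exponent of an oracle thinned by the factor $1-\rho$. A fixed number of imperfect critic calls does not change this exponent.

(iii) **Fixed votes per pair at every depth.** Under independent proposals with coverage bounded below, $m$ and $r$ need not grow with the depth or the target confidence.

(iv) **The optimal form of the selection term.** For odd $r$, the worst-case selection error of the best rule is $\Theta(\min\{1,k(1-\beta)^m\}\,\epsilon_r)$, with universal constants. Here $\epsilon_r\le e^{-2r\sigma^2}$ is the error of one $r$-vote majority. The rule runs in polynomial time.

## 2 Related Work

**Tournaments for test-time selection.** The closest results are (1) and those of Chen et al. [2], who use the same comparator assumption. Their knockout tournament has selection error at most $\lceil\log_2k\rceil e^{-2r\sigma^2}$. For fixed $r$, they prove that its failure probability decays as a power of $k$. Their league rule has exponential decay, under the different assumption that some sound candidates have a higher average win rate than every unsound one. That assumption fails in Proposition 1 below. We obtain exponential decay without it, find the optimal exponent, and remove the factor $\log k$. Recent work [3] limits the damage from large Copeland tournaments by truncating the pool.

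**Noisy comparisons.** Feige et al. [4] and Adler et al. [5] study selection when pairs may be compared repeatedly. With one noisy answer per pair, [6–8] study sorting and maximum finding under a hidden total order. Our sieve adapts the sample, score and discard procedure of Addanki, Galhotra and Saha [8], using antisymmetry in place of the order.

**Planted and semirandom structure.** Kunisky et al. [9] study a ranked community in an otherwise random directed graph. Our model is semirandom in the spirit of Feige and Kilian [10]: only the entries across the cut are controlled. Bhattacharyya exponents, and rough recovery followed by a test of each vertex, are familiar from stochastic block models [11, 12]. Here the sound set need not be identifiable, and it may be an arbitrarily small part of the pool. We use a noisy version of the classical nesting of dominant sets in a tournament [13]. We adapt to its unknown size by Lepski's method [14].

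## 3 Selection from a Fixed Vote Table

Fix one reasoning step. The pool $V$ consists of $k$ labelled candidates. Let $A\subseteq V$ be the unknown set of *sound* candidates, those that preserve validity and make progress in the sense of [1]. Put $s=|A|$. A *cross pair* consists of one sound and one unsound candidate.

The data are those of the protocol $\Pi_{k,m,r}$ of [1]. Each candidate receives $m$ critic calls and is discarded if any call rejects it. Each surviving pair receives $r$ votes.

**Assumption 1** (Independent local signals). *Given the pool, all calls are independent, and:*

*(i) a critic call never rejects a sound candidate, and rejects an unsound one with probability at least $\beta$;*

*(ii) a vote on a cross pair favors the sound candidate with probability at least $1/2+\sigma$, where $0<\sigma<1/2$;*

*(iii) votes on other pairs have arbitrary probabilities.*

These are the edge assumptions of [1], with fresh randomness in every call. Unlike the union bound (1), our results use independence between different pairs.

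**Definition 1** (Selection rule). *A selection rule is a randomized map from the critic outputs and votes to a candidate. It fails if it does not return a sound candidate.*

For odd $r$, write $\epsilon_r:=\mathbb P(\mathrm{Bin}(r,\tfrac12+\sigma)<r/2)$. Copeland decides each pair by majority and returns a candidate with the fewest losses. Its dependence on $k$ is real.

**Proposition 1** (Width can defeat Copeland). *Let $m=0$, let $r$ be odd, and let $1\le s\le\epsilon_r(k-s)/2$. Some instance satisfying Assumption 1 makes Copeland succeed with probability at most $s\,e^{-\epsilon_r(k-s)/8}$.*

Let $X_{uv}\in[-1,1]$ be the average of the $\pm1$ votes for $u$ against $v$. Then $X_{uv}=-X_{vu}$ and $X_{uu}=0$. Write $X(I,J)=\sum_{u\in I,v\in J}X_{uv}$. Our main upper bound needs only the following property.

**Assumption 2** (Moment bound across the cut). *The table $X\in[-1,1]^{V\times V}$ is antisymmetric. Given $A$ and the entries on all non-cross pairs, the entries $X_{au}$ with $a\in A$, $u\notin A$ are independent and satisfy*
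$$\mathbb E\,e^{-\lambda X_{au}}\le\rho$$
*for constants $\lambda>0$ and $0<\rho<1$.*

Assumption 1 implies Assumption 2 on the critic survivors, with

$$\lambda=\frac r2\ln\frac{1+2\sigma}{1-2\sigma},\qquad \rho=(1-4\sigma^2)^{r/2}. \tag{2}$$

Indeed, each vote contributes a factor of at most $2\sqrt{(\frac12+\sigma)(\frac12-\sigma)}$ to the expectation.

## 4 From Weak Edges to the Exact Exponent

In this section $V$ is the set of critic survivors. Our rule shrinks the pool, finds sets that could be the sound set, and returns a candidate that does well against those sets.

**The sieve.** Start from $V$. While the current pool has size $n>16$:

1. draw $j(n)=\lceil\sqrt n\rceil$ *jurors* uniformly from the pool, with replacement;
2. score each candidate by its average entry against these draws;
3. remove all jurors, and then the lowest-scoring other candidates, until $b(n)=\lceil n^{3/4}\rceil$ candidates have been removed in total.

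For $N\ge16$, let $V[N]$ be the first pool of size at most $N$. The *history* at $V[N]$ consists of the draws made and the entries read before reaching it.

**Lemma 1** (Sieve). *Suppose that, given the other entries, the cross entries $X_{au}$ are independent with means at least $\gamma\in(0,1]$. For all $N\ge N_0(\gamma)$ and every $k$:*

*(i) given the history at $V[N]$, the cross entries inside $V[N]$ are independent and have their original laws;*

*(ii) if $s\ge1$, then $\mathbb P(A\cap V[N]=\emptyset)\le13N^{-1/4}$;*

*(iii) if $s\le\gamma N/16$, then for every integer $h\ge1$,*
$$\mathbb P(|A\setminus V[N]|\ge h)\le(12sN^{-1/4})^h+e^{-N^{1/3}}.$$

**Definition 2** (Dominant sets). *A set $D\subseteq W$ is $d$-dominant in $W$ if $X(I,J)>0$ for all $I\subseteq D$ and $J\subseteq W\setminus D$ with $|I|=|J|=d$.*

**Lemma 2** (Approximate nesting). *Let $D,D'$ be $d$-dominant in $W$. Then:*

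*(i) $|D'\setminus D|<d+\max\{0,|D'|-|D|\}$, so $|D\triangle D'|<2d$ when $|D|=|D'|$;*

*(ii) $D\cap U$ is $d$-dominant in $U$ for every $U\subseteq W$.*

**The multiscale rule.** For an integer $t\ge1$, let $\bar t$ be the least power of two with $\bar t\ge t$. Run the sieve once and put

$$d_t=\lceil\bar t^{\,2/3}\rceil,\qquad N_t=16e^{\sqrt{\bar t}},\qquad W_t=V[N_t].$$

The pools $W_t$ increase with $t$. The rule then proceeds as follows.

1. For each $t\le k$, choose a set $D_t$ of size $t$ that is $d_t$-dominant in $W_t$. If none exists, put $D_t=\emptyset$.
2. Say that $v$ *passes scale $t$* if $v\in W_t$ and $X(v,D_t)\ge-10d_t$.
3. Find the least $\tau\in\{1,\dots,k+1\}$ such that some candidate passes every scale in $[\tau,k]$. Return such a candidate.

**Theorem 1** (Upper bound). *Under Assumption 2, there is $C=C(\lambda,\rho)$ such that, for all $k$ and $s$, the multiscale rule fails with probability at most*
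$$\rho^{\,s}\exp(Cs^{2/3}).$$

At one scale, $D_t$ is almost the sound set. An unsound candidate must nearly tie against it, which has probability about $\rho^s$.

The main step is to show that the larger scales do not reject every sound candidate. The sets at those scales depend on the very votes used to test against them. Lemma 2 removes this dependence: the unsound part of any dominant set is close to one of a few sets determined by unsound–unsound entries alone.

**General judge reports.** We state the lower bound for judges that may also report ties or confidence levels. Let $\mathcal Y$ be a finite alphabet with an involution $y\mapsto\bar y$, which gives the same report as read from the opponent's side. Let $P$ be a law of full support, with $P(y)\ne P(\bar y)$ for some $y$.

In a *$P$-instance*, different pairs have independent reports. Cross reports, read from the sound side, have law $P$, and other reports have arbitrary laws. Put

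$$\rho=\sum_y\sqrt{P(y)P(\bar y)},\qquad \Lambda(y)=\tfrac12\ln\frac{P(y)}{P(\bar y)},\qquad \lambda=\max_y|\Lambda(y)|. \tag{3}$$

Since $\mathbb E_Pe^{-\Lambda}=\rho$, Theorem 1 applies to the table with entries $\Lambda/\lambda$. For $r$ independent votes of edge exactly $\sigma$, (3) agrees with (2).

**Theorem 2** (Lower bound). *For all $k>s\ge0$ and every rule, some $P$-instance with $s$ sound candidates among $k$ makes the rule fail with probability at least*
$$\kappa(s)\rho^{\,s},\qquad \kappa(s):=\frac{\exp\big(-\lambda\sqrt{2s\ln(s+1)}\big)}{s+1}.$$
*When $P$ describes $r$ independent votes of edge $\sigma$, the instance satisfies Assumption 1 with $m=0$.*

The minimax error is therefore $\rho^{s+o(s)}$, uniformly over $k>s$. The proofs are in Appendix B.

**Consequences for vote aggregation.** The position-swap comparator of [1] reports a win, a tie or a loss. Suppose these have positive probabilities $p_+,p_0,p_-$ on each cross pair, independently across pairs, with $p_+>p_-$. Then
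$$1-\rho=(\sqrt{p_+}-\sqrt{p_-})^2.$$

Reducing $r$ votes to their majority changes $\rho$ to $2\sqrt{\epsilon_r(1-\epsilon_r)}$. By Cramér's theorem, $\ln\epsilon_r\sim\frac r2\ln(1-4\sigma^2)$ as $r\to\infty$. Thus any rule that sees only majorities loses at least half of the optimal exponent in this limit.

## 5 Thinned Oracles and Amplification Along a Trajectory

Suppose the $k$ proposals are independent and each is sound with probability at least $q$. Let $\varepsilon^*(k)$ be the least worst-case failure probability of a selection rule, over such proposers and all judges satisfying Assumption 1. Failure includes the event that no sound candidate is proposed.

**Theorem 3** (Thinned oracle). *Fix $q\in(0,1)$, $\beta<1$, $m$, $r$ and $\sigma$, and take $\rho$ from (2). Then*
$$\ln\varepsilon^*(k)=k\ln\big(1-q(1-\rho)\big)+O(k^{2/3}).$$

An oracle that sees each proposal independently with probability $1-\rho$ finds no sound one with probability $(1-q(1-\rho))^k$. The comparator has exactly this exponent.

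The upper bound extends to the blind-spot model of [1]. There, given a latent variable $Z$, proposals are independently sound with probability $q(Z)$. The blind-spot floor is $B=\mathbb P(q(Z)=0)$.

**Corollary 1** (Fixed votes per pair). *Suppose Assumption 1 holds conditionally on $Z$. For every $0<\theta<1-\rho$, there is $C_\theta=C_\theta(r,\sigma)$ such that the multiscale rule satisfies*
$$\varepsilon_{\rm loc}\le B+C_\theta\,\mathbb E\big[(1-\theta q(Z))^k\mathbf 1\{q(Z)>0\}\big].$$
*Suppose further that these conditions hold given the past, with $q(Z)\ge\alpha\in(0,1)$, at every valid step of a trajectory with rank bound $L$. For fixed $\alpha,m,r,\sigma$, global error at most $\delta$ is achieved with*
$$k=(1+o(1))\,\frac{\ln(L/\delta)}{-\ln(1-\alpha(1-\rho))}\qquad(L/\delta\to\infty).$$

The first bound tends to $B$ as $k\to\infty$, even with $m=0$ and $r=1$. By Theorem 3, the constant in the second is optimal already at $L=1$. The proofs are in Appendix C.

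## 6 Selection Error with Few Sound Proposals

Theorem 1 is informative when $s$ is large. The selection term in (1) must also cover a pool with a single sound candidate. Let $\varepsilon^*_{\rm id}(k,m,r)$ be the minimax failure probability over all pools with $s\ge1$ and all judges satisfying Assumption 1.

**Theorem 4** (Optimal selection term). *There is a universal constant $C$ such that, for all $k\ge2$, $m\ge0$, odd $r$, $\beta$ and $\sigma$,*
$$\tfrac14\min\{1,k(1-\beta)^m\}\,\epsilon_r\;\le\;\varepsilon^*_{\rm id}(k,m,r)\;\le\;C\min\{1,k(1-\beta)^m\}\,\epsilon_r .$$
*The upper bound is attained by a polynomial-time rule that is given $\epsilon_r$.*

Selecting from an arbitrarily large table is therefore at most a constant factor less reliable than deciding one pair. In the worst case, critics improve the order of the error only once $k(1-\beta)^m$ falls below one. The proof is in Appendix D.

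## 7 Discussion and Limitations

A vote table contains much more information than its Copeland scores. Under independent votes, each additional sound candidate multiplies the optimal error by about $\rho$, even if the judge's preferences among sound candidates are adversarial. Sound proposals thus improve identification as well as coverage.

The results have three limits. First, the multiscale rule searches over subsets, and we do not know whether its exponent is attainable in polynomial time. Second, our constants are large and give no useful guarantee at the width $k=8$ used in [1]. We report no experiments. Third, the edge must hold on every cross pair, with errors independent across pairs. An unsound candidate that systematically fools the judge is outside the model.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Give every cross vote edge exactly $\sigma$. Let one unsound candidate win every vote against the other unsound candidates. It then has at most $s$ losses.

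Each sound candidate has $\mathrm{Bin}(k-s,\epsilon_r)$ losses on cross pairs. This count has mean $\mu=\epsilon_r(k-s)\ge2s$, so by the Chernoff bound it is at most $s$ with probability at most $e^{-\mu/8}$. A union bound over the sound candidates finishes the proof. ∎

## B Proofs for Section 4

In the upper bounds we condition throughout on $A$ and on all non-cross entries. We use Hoeffding's inequality in the following form. A sum of $n$ independent variables in $[-1,1]$ deviates from its mean by at least $x$ in a given direction with probability at most $e^{-x^2/(2n)}$.

### B.1 Proof of Lemma 1

A round reads only entries incident to a juror, and it removes all jurors. Hence the history at a pool, which determines that pool, involves no entry inside it. Independence of the cross entries gives (i).

**One round.** Choose $N_0$ so that $b(n)\le\gamma n/16$ for all $n\ge N_0$. Condition on the history at a pool $W$ of size $n>N$, and suppose $|A\cap W|\le\gamma n/16$. We claim that

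$$\mathbb P(\text{the round removes a sound non-juror})\le3n\,e^{-\gamma^2\sqrt n/128}. \tag{4}$$

For $a\in A\cap W$,
$$\mathbb E\,X(a,W)\ge\gamma(n-|A\cap W|)-|A\cap W|\ge\tfrac78\gamma n.$$
By Hoeffding's inequality, every such $a$ has $X(a,W)/n>3\gamma/4$, except with probability at most $ne^{-\gamma^2n/128}$.

Given the table, the score of $u$ is an average of $j(n)$ independent variables with mean $X(u,W)/n$. Hence every score differs from its mean by less than $\gamma/8$, except with probability at most $2ne^{-\gamma^2j(n)/128}$.

Let $f$ be the fraction of $u\in W$ with $X(u,W)/n\le\gamma/2$. By antisymmetry the row sums add to zero, so
$$0\ge-f+(1-f)\gamma/2.$$
Thus $f\ge\gamma/3$.

Outside the two exceptional events, these candidates score below $5\gamma/8$, and every sound candidate scores above $5\gamma/8$. There are at least $\gamma n/3\ge b(n)$ of the former. If there are $j'$ distinct jurors, at least $b(n)-j'$ non-jurors therefore score below every sound candidate. This proves (4).

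**Summing over rounds.** The pool sizes $n_0>n_1>\cdots$ are deterministic. They satisfy $n_i-n_{i+1}\ge n_i^{3/4}$ and $n_{i+1}\ge n_i/4$. Hence

$$\sum_{n_i>N}\frac{j(n_i)}{n_i}\le2\sum_{n_i>N}(n_i-n_{i+1})\,n_i^{-5/4}\le2\int_{N/4}^\infty x^{-5/4}\,dx\le12N^{-1/4}. \tag{5}$$

Enlarge $N_0$ so that the right side of (4), summed over all integers $n>N$, is at most $e^{-N^{1/3}}\le N^{-1/4}$.

For (ii), a round that starts with more than $\gamma n/16$ sound candidates cannot remove them all. In any other round with a sound candidate, removing them all requires either the event in (4) or that the first sound candidate be a juror. The latter has probability at most $j(n)/n$. Summing with (5) gives (ii).

For (iii), the bound (4) applies in every round. Outside these events, each lost sound candidate was drawn as a juror. A draw from a pool of size $n_i$ is sound with conditional probability at most $s/n_i$. By (5), these bounds sum to at most $12sN^{-1/4}$. A union bound over sets of $h$ draws shows that at least $h$ draws are sound with probability at most $(12sN^{-1/4})^h$. ∎

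### B.2 Proof of Lemma 2

Suppose $I\subseteq D\setminus D'$ and $J\subseteq D'\setminus D$ both have size $d$. Dominance gives $X(I,J)>0$ and $X(J,I)>0$, which contradicts antisymmetry. So one of the two differences has size less than $d$. Part (i) now follows from
$$|D'\setminus D|=|D\setminus D'|+|D'|-|D|.$$
Part (ii) is immediate from the definition. ∎

### B.3 Proof of Theorem 1

We may assume $s<k$. By Jensen's inequality, cross entries have mean at least $\gamma:=\ln(1/\rho)/\lambda$, so Lemma 1 applies. Constants below depend only on $\lambda$ and $\rho$. We may also assume that $s$ is large, since increasing $C$ covers all smaller $s$.

Put
$$h=\lceil s^{2/3}\rceil,\qquad t_0=s-h,\qquad A_t=A\cap W_t.$$
For large $s$ we have $t_0\ge s/2\ge h$, and $h\le2d_t$ for all $t\ge t_0$.

We define four events and bound their failure probabilities separately. Whenever we condition on the history at a pool, we use Lemma 1(i).

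**Event $E_1$: few sound candidates are lost.** Let $E_1$ be the event $|A\setminus W_{t_0}|\le h$. Since $N_{t_0}\ge e^{\sqrt{s/2}}$, Lemma 1(iii) gives
$$\mathbb P(E_1^c)\le e^{-cs^{7/6}}.$$

**Event $E_2$: the sound set is dominant.** Let $E_2$ be the event that $A_t$ is $d_t$-dominant in $W_t$ for every $t\ge t_0$.

Given the history at $W_t$, there are at most $N_t^{2d_t}$ choices of $(I,J)$. For each, $X(I,J)\le0$ has probability at most $e^{-\gamma^2d_t^2/2}$. Since $\ln N_t=O(\sqrt t)=o(d_t)$,
$$\mathbb P(E_2^c)\le\sum_{t\ge t_0}e^{-\gamma^2t^{4/3}/4}\le e^{-cs^{4/3}}.$$

**Event $E_3$: unsound candidates lose to the sound set.** Let $E_3$ be the event that, for every $t\in[t_0,s]$ with $|A_t|=t$, every $u\in W_t\setminus A$ satisfies $X(u,A_t)<-12d_t$.

Given a history at $W_t$ with $|A_t|=t$, Markov's inequality and Assumption 2 give
$$\mathbb P\big(X(A_t,u)\le12d_t\big)\le e^{12\lambda d_t}\rho^t.$$
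A union bound over $u$ and $t$ yields
$$\mathbb P(E_3^c)\le(h+1)\,N_s\,e^{12\lambda d_s}\rho^{s-h}\le\rho^se^{O(s^{2/3})}.$$

**Event $E_4$: few sound candidates are unlucky.** Let $T\ge t_0$ be a power of two. For each $i\in\{0,\dots,T\}$, let $F_{T,i}$ be the lexicographically first set of size $i$ that is $d_T$-dominant in $W_T\setminus A$, if one exists. These sets are determined by the history at $W_T$ and the fixed unsound–unsound entries. They are used only in the analysis.

Call $a\in A_T$ *$T$-unlucky* if $X(a,F_{T,i})<-d_T$ for some $i$. Given the history at $W_T$, these events depend on disjoint rows of cross entries, so they are independent across $a$. Since $\mathbb E\,e^{-\lambda X(a,F_{T,i})}\le1$, each has probability at most
$$p_T=(T+1)e^{-\lambda d_T}.$$

Let $E_4$ be the event that fewer than $h$ sound candidates are $T$-unlucky for some $T\ge t_0$.

The probability that any candidate is unlucky for some $T>s^2$ is at most $\sum_{T>s^2}sp_T\le e^{-cs^{4/3}}$. There are at most $M=\lceil2\log_2s\rceil$ powers of two in $[t_0,s^2]$. If they account for $h$ unlucky candidates, one of them accounts for at least $g=\lceil h/M\rceil$. For a given $T$, this has probability at most
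$$(sp_T)^g\le e^{-cs^{4/3}/\ln s}.$$
Hence $\mathbb P(E_4^c)\le e^{-cs^{7/6}}$.

The four failure probabilities sum to at most $\rho^se^{O(s^{2/3})}$. It remains to show that the rule succeeds when all four events hold.

**Some scale rejects every unsound candidate.** The map $t\mapsto|A_t|$ is nondecreasing and bounded by $s$. By $E_1$, $|A_{t_0}|\ge t_0$. Let $t^*$ be the largest $t\in[t_0,s]$ with $|A_t|\ge t$. Then $|A_{t^*}|=t^*$: this is clear if $t^*=s$, and otherwise $|A_{t^*}|\le|A_{t^*+1}|\le t^*$.

By $E_2$, a dominant set of size $t^*$ exists in $W_{t^*}$, so $|D_{t^*}|=t^*$. Lemma 2(i) gives $|D_{t^*}\triangle A_{t^*}|<2d_{t^*}$. By $E_3$, every unsound $u\in W_{t^*}$ satisfies
$$X(u,D_{t^*})\le X(u,A_{t^*})+2d_{t^*}<-10d_{t^*}.$$
Thus no unsound candidate passes scale $t^*$.

**Some sound candidate passes every scale $t\ge t^*$.** By antisymmetry, every nonempty set has a member with nonnegative row sum inside that set. Remove such members from $A_{t_0}$ one at a time, obtaining $a_1,\dots,a_h$. Each satisfies $X(a_i,A_{t_0})\ge-h$. By $E_4$, one of them is never unlucky. Call it $a$.

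Fix $t\in[t^*,k]$. Then $a\in W_t$, so $a$ passes if $D_t=\emptyset$. Otherwise, split $D_t$ into its sound and unsound parts.

For the sound part, both $A_t$ and $D_t$ are $d_t$-dominant in $W_t$, and $|A_t|\le s\le t+h$. Lemma 2(i) gives $|A_t\setminus D_t|<d_t+h$. Moreover,
$$(D_t\cap A)\,\triangle\,A_{t_0}\subseteq(A_t\setminus D_t)\cup(A\setminus A_{t_0}),$$
and the right side has at most $d_t+2h$ elements. Therefore
$$X(a,D_t\cap A)\ge-d_t-3h\ge-7d_t.$$

For the unsound part, recall that $W_t=W_{\bar t}$ and $d_t=d_{\bar t}$. By Lemma 2(ii), $D_t\setminus A$ is $d_t$-dominant in $W_t\setminus A$. Let $i\le\bar t$ be its size. Then $F_{\bar t,i}$ exists, and by Lemma 2(i) it differs from $D_t\setminus A$ in fewer than $2d_t$ elements. Since $a$ is not $\bar t$-unlucky,
$$X(a,D_t\setminus A)\ge-3d_t.$$

Adding the two bounds shows that $a$ passes scale $t$. Hence $\tau\le t^*\le k$. The returned candidate passes scale $t^*$, so it is sound. ∎

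### B.4 Proof of Theorem 2

Define
$$Q(y)=\sqrt{P(y)P(\bar y)}/\rho.$$
Then $Q(y)=Q(\bar y)$ and $P(y)=\rho\,Q(y)e^{\Lambda(y)}$. For independent votes of edge $\sigma$, the law $Q$ consists of $r$ fair votes.

Choose $s+1$ *finalists* and call the other candidates *fillers*. In world $i$, finalist $i$ and all fillers are unsound, and the other $s$ finalists are sound. Reports are independent, with the following laws:

- a sound finalist against finalist $i$ has law $P$;
- any finalist against a filler has law $P$;
- every other pair has law $Q$.

Each world is a $P$-instance. Write $\mathbb P_i$ for its law. Reports involving fillers have the same law in all worlds.

Let $\mathbb Q$ be obtained by giving every pair of finalists the law $Q$. Let $Y_{ij}$ be the report read from the side of $i$, and put $Z_i=\sum_{j\ne i}\Lambda(Y_{ij})$, summed over finalists. Then
$$\frac{d\mathbb P_i}{d\mathbb Q}=\rho^se^{-Z_i}.$$

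Returning a filler always fails, so we may assume the rule returns a finalist $\hat\imath$. By Jensen's inequality,
$$\sum_i\mathbb P_i(\hat\imath=i)=\rho^s\,\mathbb E_{\mathbb Q}e^{-Z_{\hat\imath}}\ge\rho^s\exp\Big(-\mathbb E_{\mathbb Q}\max_iZ_i\Big).$$

Under $\mathbb Q$, each $Z_i$ is a sum of $s$ independent symmetric variables in $[-\lambda,\lambda]$. Thus $\mathbb E_{\mathbb Q}e^{xZ_i}\le e^{x^2s\lambda^2/2}$. For every $x>0$, this gives
$$\mathbb E_{\mathbb Q}\max_iZ_i\le\frac{\ln(s+1)}x+\frac{xs\lambda^2}2.$$
Optimizing in $x$ bounds the left side by $\lambda\sqrt{2s\ln(s+1)}$. Consequently,

$$\frac1{s+1}\sum_i\mathbb P_i(\text{failure})\ge\kappa(s)\rho^s, \tag{6}$$

and some world attains at least this average. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Let $S$ be the number of sound proposals.

**Upper bound.** All sound proposals survive the critics. Condition on the pool and the critic outputs, and apply Theorem 1 to the survivors. The failure probability is at most

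$$\mathbb E\big[\rho^Se^{CS^{2/3}}\big]\le e^{Ck^{2/3}}\big(1-q(1-\rho)\big)^k. \tag{7}$$

**Lower bound.** Make each proposal sound with probability $q$. An unsound proposal is a *decoy* with conditional probability $1/k$, and a filler otherwise. Order the three types as sound, decoy, filler.

A vote between different types favors the earlier type with probability $1/2+\sigma$. Votes within a type are fair. Each critic call rejects an unsound candidate with probability exactly $\beta$. This instance satisfies Assumption 1.

Given $S=s<k$, the probability that there is exactly one decoy and that it survives the critics is
$$\frac{k-s}{k}\Big(1-\frac1k\Big)^{k-s-1}(1-\beta)^m\ge\frac{(1-\beta)^m}{ek}.$$

Condition on this event, on the set of $s+1$ non-fillers, and on all critic outputs. The decoy is then uniform among the non-fillers, and the votes have the laws used in Appendix B.4. So (6) applies. Since $\kappa$ is decreasing, every rule fails with probability at least
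$$\frac{(1-\beta)^m\kappa(k)}{ek}\;\mathbb E\big[\rho^S\mathbf 1\{S<k\}\big].$$

Requiring the first proposal to be unsound shows that the expectation is at least $(1-q)(1-q(1-\rho))^{k-1}$. The prefactor is $e^{-O(\sqrt{k\ln k})}$. Together with (7), this proves the theorem. ∎

### C.2 Proof of Corollary 1

Since $\rho<1-\theta$, there is $C_\theta$ such that $\rho^se^{Cs^{2/3}}\le C_\theta(1-\theta)^s$ for all $s\ge0$. Given $Z$, the failure probability is thus at most $C_\theta(1-\theta q(Z))^k$. Use this bound where $q(Z)>0$, and the bound $1$ elsewhere.

For the global statement, a trajectory of sound steps terminates correctly within $L$ steps. A union bound over the first unsound step, as in [1, Lemma 1], and (7) bound the global error by
$$L\,e^{Ck^{2/3}}\big(1-\alpha(1-\rho)\big)^k.$$
Solving for $k$ gives the stated width. ∎

## D Proofs for Section 6

Write $\epsilon=\epsilon_r$ and replace each entry by its majority sign. Cross entries are then independently wrong with probability at most $\epsilon$.

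### D.1 Small groups

*Two-pass Copeland* first keeps the candidates with the fewest losses. Among them, it returns one with the fewest losses within that set, breaking remaining ties by label.

**Lemma 3** (Small groups). *On a group of size at most $\epsilon^{-1/4}$ containing a sound candidate, two-pass Copeland fails with probability at most $4\epsilon$.*

*Proof.* Fix the non-cross entries, and let $s$ be the number of sound candidates in the group. There are at most $\epsilon^{-1/2}/4$ cross pairs. Hence two or more are wrong with probability at most $\epsilon/32$.

If none is wrong, sound candidates have at most $s-1$ losses and unsound candidates have at least $s$. The rule then succeeds.

Suppose the only wrong entry is that an unsound $u$ beats a sound $a$. We show that at most three choices of $(a,u)$ cause failure.

- **Case $s\ge3$.** The sound candidates have $\binom s2+1$ losses in total. One of them has at most $(s-1)/2+1/s<s-1$ losses. Every unsound candidate has at least $s-1$, so the rule succeeds.
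- **Case $s=2$.** Some sound candidate has at most one loss. The only unsound candidate that can match this is $u$, and only if $u$ beats all other unsound candidates. At most one candidate has this property, which gives at most two pairs.
- **Case $s=1$.** Suppose $u$ has at least two losses among unsound candidates. Then the minimum number of losses is one, and the first pass keeps $a$ but not $u$. So $a$ wins the second pass. At most three candidates in a tournament have at most one loss, because any four share six losses. This gives at most three pairs.

The failure probability is at most $3\epsilon+\epsilon/32\le4\epsilon$. ∎

### D.2 Proof of Theorem 4

**Upper bound.** A rule that returns a survivor can fail only if some unsound candidate survives. This has probability at most $\min\{1,k(1-\beta)^m\}$. It therefore suffices to achieve error $C\epsilon$ on every fixed survivor set that contains a sound candidate.

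Let $\epsilon_0$ be a small universal constant. If $\epsilon>\epsilon_0$, any survivor will do, provided $C\ge1/\epsilon_0$.

Otherwise, cross entries have mean at least $1-2\epsilon\ge1/2$. Run the sieve down to $N=\epsilon^{-4}$. By Lemma 1(ii), a sound candidate remains except with probability at most $13\epsilon$. By Lemma 1(i), the cross entries in the remaining pool keep their independent laws.

Put $g=\lfloor\epsilon^{-1/4}\rfloor$, so that $g\ge\epsilon^{-1/5}$ when $\epsilon_0$ is small. Split a pool of size $n$ by label into $\lceil n/g\rceil$ groups of size at most $g$. Keep the two-pass Copeland winner of each group, and repeat. Since $g^{20}\ge N$, one candidate remains after at most 20 levels.

Winners of different groups have never been compared, so at each level the entries within the current pool are unread. Condition on the history and apply Lemma 3 to the first group that contains a sound candidate. The level loses all sound candidates with probability at most $4\epsilon$.

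The total error is at most $13\epsilon+80\epsilon=93\epsilon$. Every step takes polynomial time.

**Lower bound.** Order the candidates uniformly at random, and make only the first one sound. Each vote favors the earlier candidate with probability exactly $1/2+\sigma$. Each critic call rejects an unsound candidate with probability exactly $\beta$.

Put $x=(1-\beta)^m$. At least two candidates survive with probability
$$1-(1-x)^{k-1}\ge(1-e^{-1})\min\{1,(k-1)x\}\ge\tfrac14\min\{1,kx\}.$$

Given the critic outputs, the order of the survivors is uniform. Reveal this order to the rule, except for which of the first two comes first. The two possibilities are equally likely. They give the same vote laws on every surviving pair other than that one.

The optimal decision is therefore the majority of the $r$ votes on that pair, which errs with probability $\epsilon_r$. Multiplying the two probabilities proves the lower bound. ∎
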